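# BOUNDED DETERIORATION OF THE CHOLESKY FACTOR: A LOWER BOUND FOR ONE SECANT PAIR AND A SUPERLINEAR UPDATE WITH TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded deterioration is the usual first step in proving that a quasi-Newton method converges superlinearly. Mahmood proposed to require it of the Cholesky factor of the Hessian approximation. We find the limits of this approach for unit steps in $n\ge2$ variables.

An update that uses one secant pair and satisfies the secant equation cannot have the property with a locally uniform radius, even in inner product norms that vary continuously with the solution. Without the secant equation the property is attainable in the Frobenius norm, but for continuous one-pair updates with locally uniform constants it excludes local superlinear convergence. If it holds uniformly with radius $\delta\le0.1$ and the Hessian at the solution is the identity, the best linear rate such updates can guarantee lies between $\delta^2/(\sqrt8+\delta^2)$ and $\delta^2/(1-\delta^2)$. With two pairs, an explicit $O(n^2)$ update has both bounded deterioration and local Q-superlinear convergence.

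Keywords: Unconstrained Optimization, Cholesky Factorization, Bounded Deterioration, Lower Bound

## INTRODUCTION

Fix $n\ge2$ and $p\in(0,1]$. We say that $f:\mathbb R^n\to\mathbb R$ satisfies **Assumption I** if:

1. $f$ is $C^2$ near a point $x^*$ with $\nabla f(x^*)=0$.
2. $A=\nabla^2f(x^*)$ is positive definite. Its extreme eigenvalues are $m_1\le m_2$, and its Cholesky factor is $L_*$.
3. $\nabla^2f(x)-A=O(|x-x^*|^p)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The lower triangular matrices form the space $\mathcal L$, those with positive diagonal form $\mathcal L_+$, and $\operatorname{tril}$ is the orthogonal projection onto $\mathcal L$. With $g_k=\nabla f(x_k)$, the iteration is

$$L_kL_k^Ts_k=-g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k. \tag{1}$$

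It stops if $g_k=0$. We call $(s_k,y_k)$ a secant pair.

Following Hart (1990), Mahmood computes the next factor $L^+\in\mathcal L$ from $L^+r=y$ and $L^{+T}s=r$, where $r$ is a positive multiple of $L^Ts$. His convergence argument rests on the inequality

$$\|L^+-L_*\|\le(1+\alpha_1\sigma)\|L-L_*\|+\alpha_2\sigma,\qquad \sigma=\max\{|x-x^*|,|x^+-x^*|\}^p, \tag{2}$$

for $(x,L)$ near $(x^*,L_*)$. He claims (2) for his update, and then treats superlinear convergence under a further hypothesis.

That update does not satisfy (2). Take $f=|x|^2/2$, $L=I+\epsilon e_ne_1^T$ and $x=-\epsilon LL^Te_n$. Then $s=y=\epsilon e_n$ and $r_1\ne0$, so $l_{11}^+r_1=y_1$ makes $L^+$ singular for every $\epsilon\neq0$. The question of this paper is what *any* update satisfying (2) can achieve.

For unfactored matrices, Broyden, Dennis and Moré (1973) obtained bounded deterioration together with superlinear convergence. They used the Frobenius norm for the Powell symmetric Broyden (PSB) update, and norms weighted by the solution for DFP and BFGS. For triangular factors, Dennis and Marwil (1982) used restarts. Johnson and Austria (1983) updated $L^{-1}$ and $U$, which makes the secant equation linear; see also the general theory of Martínez (1990). Zhang and Tewarson (1987) studied least change of a Cholesky factor under the nonlinear secant equation. These works analyse particular constructions, and we know of no earlier lower bound for the whole class defined by (2).

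We need one elementary fact. The map $K\mapsto KK^T$ is a diffeomorphism from $\mathcal L_+$ onto the positive definite matrices, with inverse $\operatorname{chol}$. Hence, for $s^Ty>0$, the set

$$\mathcal M(s,y)=\{K\in\mathcal L_+:KK^Ts=y\}$$

is a manifold, with tangent space $T(K,s)=\{X\in\mathcal L:(XK^T+KX^T)s=0\}$.

**Lemma 1**

Fix $K\in\mathcal L_+$ and put $e=y-KK^Ts$. If $|e|/|s|$ is small, then $\mathcal M(s,y)$ contains a point within $O(|e|/|s|)$ of $K$.

**Proof**

Add the PSB correction $(es^T+se^T)/|s|^2-(e^Ts)ss^T/|s|^4$ to $KK^T$ and apply $\operatorname{chol}$. ∎

## THE ONE-PAIR CHOLESKY UPDATES

**Definition 1**

A *one-pair update* is a map $L^+=\phi(L,s,y)\in\mathcal L$, defined for $L\in\mathcal L_+$ and $s^Ty>0$. It has *bounded deterioration with radius $\delta$* on a nonempty open set $\mathcal K\subset\mathcal L_+$ if there are $\alpha,\varepsilon>0$ such that

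$$\|\phi(L,s,KK^Ts)-K\|\le\|L-K\|+\alpha|s|^p \tag{3}$$

whenever $K\in\mathcal K$, $L\in\mathcal L_+$, $\|L-K\|<\delta$ and $0<|s|<\varepsilon$.

This asks for (2) only on the quadratics $|K^Tx|^2/2$, with uniform constants. Indeed, on such a quadratic the step $s$ is taken from $x=-(KK^T)^{-1}LL^Ts$, so $\sigma=O(|s|^p)$. Corollary 1 below treats nonuniform constants.

We first show that (3) is incompatible with the secant equation, and that weighting the norm does not help.

**Theorem 1**

Let $\mathcal K\subset\mathcal L_+$ be nonempty and open. Let $G_K$ be a self-adjoint positive definite operator on $\mathcal L$ depending continuously on $K\in\mathcal K$, and put $\|X\|_K^2=\langle X,G_KX\rangle$. No one-pair update, continuous or not, satisfies both $L^+L^{+T}s=y$ and

$$\limsup_{s\to0}\|\phi(L,s,KK^Ts)-K\|_K\le\|L-K\|_K\qquad\text{for all }K,L\in\mathcal K. \tag{4}$$

**Proof**

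Suppose that $\phi$ does. We first show that

$$G_K(K-P)\in G_P\,T(P,s)\quad\text{if }K,P\in\mathcal K,\ s\ne0,\ KK^Ts=PP^Ts. \tag{5}$$

Put $y=PP^Ts$, and let $V$ be $G_P$-orthogonal to $T(P,s)$. For small $h>0$, let $P_h$ be a limit point of $\phi(P+hV,\epsilon s,\epsilon y)$ as $\epsilon\to0$; one exists by (4). Then $P_hP_h^Ts=y$, and

$$\|P_h-K\|_K\le\|P+hV-K\|_K\qquad\text{for all }K\in\mathcal M(s,y)\cap\mathcal K.$$

Taking $K=P$ gives $P_h-P=O(h)$. So $(P_h-P)/h\to Z\in T(P,s)$ along some sequence $h\to0$. Squaring the inequality and comparing terms of order $h$ gives

$$\langle G_K(K-P),Z-V\rangle\ge0.$$

Take $K=P-uZ+o(u)$ in $\mathcal M(s,y)$, divide by $u$, and let $u\downarrow0$. This gives $-\|Z\|_P^2\ge0$, so $Z=0$. Therefore $\langle G_K(K-P),V\rangle\le0$ for all the matrices $K$ above. The same holds for $-V$, and (5) follows.

Now fix $K_0\in\mathcal K$. For small $|t|$ put

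$$w=K_0(e_1+e_2),\qquad P(t)=\operatorname{chol}(K_0K_0^T+tww^T),$$

and fix $K_1=P(t_1)\in\mathcal K$ with $t_1\ne0$. A symmetric matrix that vanishes on $w^\perp$ is a multiple of $ww^T$, so $\bigcap_{s\perp w}T(P(t),s)$ is a line. By (5), $G_{K_0}(P(t)-K_0)$ and $G_{K_1}(P(t)-K_1)$ are parallel. With $H=G_{K_1}^{-1}G_{K_0}$ we get, for $t$ near $0$,

$$H(P(t)-K_0)=\mu(t)(P(t)-K_1),$$

where $\mu$ is continuous and vanishes exactly at $t=0$. Thus $P(t)=R(\mu(t))$, where

$$R(\mu)=(H-\mu)^{-1}(HK_0-\mu K_1).$$

The eigenvalues of $H$ are real and positive. So the rational function $R$ has only real poles, and it is bounded at infinity.

Take $s=K_0^{-T}(e_1-e_2)$, which is orthogonal to $w$. Then $|P(t)^Ts|^2=2$. Since the values $\mu(t)$ fill an interval, the squares of the components of $R(\mu)^Ts$ sum identically to $2$. These components therefore have no poles, and so they are constant. But the first component of $P(t)^Ts$ is $(1+t)^{-1/2}$, a contradiction. ∎

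In particular, Theorem 1 applies to the Cholesky factors of the BFGS and DFP matrices. From now on we do not require the secant equation.

## THE LOWER BOUND

The idea is that an update cannot tell apart the points of $\mathcal M(s,y)$. If these points surround $L$, then every move of $L$ increases its distance from one of them. We construct runs in which this happens at every step.

Put $\omega=(1+\sqrt2)^{1/2}$, so that $\omega^4=2\omega^2+1$. Define

$$a_\pm=e_1\pm\omega e_2,\qquad D=\operatorname{diag}(-1,1,0,\dots,0),\qquad X_\pm=\begin{pmatrix}1&0\\ \mp2/\omega&1/\omega^2\end{pmatrix}\oplus0.$$

For $(a,X)=(a_+,X_+)$ or $(a_-,X_-)$, multiplication gives

$$(X+X^T)a=0,\qquad XX^Ta=Da,\qquad\|X\|^2=\sqrt8. \tag{6}$$

Hence both $I+\tau X$ and $I-\tau X$ lie in $\mathcal M(a,(I+\tau^2D)a)$ for $0<\tau<1$. Note also that $-Da_\pm=a_\mp$.

**Lemma 2**

For either choice of $(a,X)$ and $0<\tau<1$,

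$$T(I+\tau X,a)+T(I-\tau X,a)+\mathbb RX=\mathcal L.$$

**Proof**

Changing the sign of the second coordinate exchanges the two choices, so take $(a_+,X_+)$. For $K=I+uX$ with $u=\pm\tau$, we have

$$r=K^Ta=(1-u)e_1+(\omega+u/\omega)e_2.$$

These two vectors are linearly independent. If the first two rows of $Y\in\mathcal L$ vanish, then $Y^Ta=0$, so $Y\in T(K,a)$ exactly when $Yr=0$. Splitting row by row, every $Y$ with those rows zero is a sum of elements of the two tangent spaces. It remains to treat the leading $2\times2$ block.

On this block use the linear coordinates $(k_{11},r_1,r_2)$, with $r=K^Ta$. The equation $KK^Ta=y$ becomes

$$k_{11}r_1=y_1,\qquad r_1^2+r_2^2=a^Ty.$$

A tangent vector at $I+uX$ is $Z_u=((1+u)r_2/r_1,\,-r_2,\,r_1)$, and $X$ has coordinates $(1,-1,1/\omega)$. We find

$$Z_\tau+Z_{-\tau}-2\omega X=\Big(\frac{4\tau^2(\omega+1/\omega)}{1-\tau^2},\,0,\,0\Big)\ne0.$$

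The last two coordinates of $Z_\tau$ and $Z_{-\tau}$ form independent vectors. So $Z_\tau$, $Z_{-\tau}$ and $X$ span the block. ∎

**Definition 2**

Given $\delta$, $\mathcal K$, a positive definite matrix $A$ and $\lambda\in(0,1)$, put

$$\tau=\sqrt\lambda,\qquad P=\operatorname{chol}(A)(I+\lambda D)^{-1/2},\qquad\text{so that}\quad A=P(I+\lambda D)P^T.$$

We call $\lambda$ *admissible for $A$* if the four matrices $P(I\pm\tau X_+)$, $P(I\pm\tau X_-)$ lie in $\mathcal K$ at distance less than $\delta$ from $P$.

If $\operatorname{chol}(A)\in\mathcal K$, every sufficiently small $\lambda$ is admissible.

**Lemma 3**

Let $\phi$ have bounded deterioration with radius $\delta$ on $\mathcal K$, and let $\lambda$ be admissible for $A$. There are $\eta,C_0>0$ such that

$$\|\phi(L,s,y)-L\|\le C_0|s|^p$$

whenever $\|L-P\|<\eta$, $0<|s|<\eta$, $|y-As|<\eta|s|$, and $s$ makes an angle less than $\eta$ with one of the lines $\mathbb RP^{-T}a_\pm$.

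**Proof**

Fix one choice of $(a,X)$ and put $\bar s=P^{-T}a$. Then $\mathcal M(\bar s,A\bar s)=P\,\mathcal M(a,(I+\lambda D)a)$. Let $\mathcal N$ be the part of this manifold that lies in $\mathcal K$ at distance less than $\delta$ from $P$. It is relatively open and contains $P(I\pm\tau X)$.

Suppose $V\in\mathcal L$ satisfies $\langle V,P-K\rangle\le0$ for all $K\in\mathcal N$. The values at $P(I\pm\tau X)$ are opposite, so both are zero and both are maxima. Thus $V$ is orthogonal to $PX$ and to the tangent spaces at these two points. Lemma 2 gives $V=0$.

By compactness of the unit sphere, there are finitely many $K_i\in\mathcal N$ and $c>0$ with

$$\max_i\langle V,P-K_i\rangle\ge2c\|V\|\qquad\text{for all }V\in\mathcal L.$$

The hypotheses give $|y-K_iK_i^Ts|=O(\eta)|s|$. By Lemma 1 there are $K_i'\in\mathcal M(s,y)$ within $O(\eta)$ of $K_i$. For small $\eta$ we then have $K_i'\in\mathcal K$, $\|L-K_i'\|<\delta$, and $\max_i\langle V,L-K_i'\rangle\ge c\|V\|$ for all $V$.

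Take $V=\phi(L,s,y)-L$, and square (3) for the maximizing $K_i'$. This gives $2c\|V\|\le2\delta\alpha|s|^p+\alpha^2|s|^{2p}$. ∎

We write $u_k\asymp v_k$ when the ratio stays between positive constants.

**Theorem 2**

Let $\phi$ be a continuous one-pair update with bounded deterioration of radius $\delta$ on $\mathcal K$. Let $f$ be any function satisfying Assumption I, and let $\lambda$ be admissible for $A$. Then there are starting pairs arbitrarily close to $(x^*,P)$ from which (1) is well defined and

$$|x_k-x^*|\asymp\nu^k,$$

with $\nu$ arbitrarily close to $\lambda$.

In particular, if $L_*\in\mathcal K$, every neighbourhood of $(x^*,L_*)$ contains a start from which the convergence is linear and not R-superlinear.

**Proof**

Put $u_k=P^{-1}g_k$ and $J(L)=I-P^{-1}A(LL^T)^{-1}P$. For $(x_k,L_k)$ near $(x^*,P)$, the quantities $|u_k|$, $|s_k|$ and $|x_k-x^*|$ are comparable, and

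$$u_{k+1}=J(L_k)u_k+O(|u_k|^{1+p}). \tag{7}$$

The matrix $J(L)$ is similar to the symmetric matrix $I-L^{-1}AL^{-T}$. Let $\theta(L)$ be the sum of its largest and smallest eigenvalues. Then $\theta$ is continuous, and

$$J(P)=-\lambda D,\qquad\theta\big((1+\beta)^{-1/2}P\big)=-2\beta.$$

*Step 1: a truncated iteration.* Replace the correction $\phi(L,s,y)-L$ by its projection onto the ball of radius $C_0|s|^p$ about zero, and use the zero correction when $s=0$. One step of the resulting iteration is a continuous function of $(x,L)$ near $(x^*,P)$.

Fix $\rho\in(\lambda,1)$. Start from $L_0=(1+\beta)^{-1/2}P$ with $|\beta|\le b$, and from the point $x_0$ near $x^*$ at which $u_0=ha_+$. This point exists for small $h>0$ by the inverse function theorem. For small $b$ and $h$, induction using (7) and the truncation gives

$$|u_k|\le\rho^k|u_0|,\qquad\|L_{k+1}-L_k\|\le Ch^p\rho^{pk}. \tag{8}$$

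Here and below, $C$ is independent of $k,\beta,b,h$. So $L_k$ converges uniformly in $\beta$. Its limit $L_\infty=L_0+O(h^p)$ is therefore continuous in $\beta$.

*Step 2: balancing the extreme eigenvalues.* If $h$ is small enough in terms of $b$, then $\theta(L_\infty)$ has opposite signs at $\beta=\pm b$. Choose $\beta$ with $\theta(L_\infty)=0$. The extreme eigenvalues of $J(L_\infty)$ are then $\pm\nu$.

Now let $b\to0$, with $h\to0$ and $\beta$ chosen in this way. Then $J(L_\infty)\to-\lambda D$ and $\nu\to\lambda$. Write

$$\Gamma=J(L_\infty)/\nu=Q_+-Q_-+N,$$

where $Q_\pm$ are the spectral projectors of the simple eigenvalues $\pm1$. We have $Q_+\to e_1e_1^T$, $Q_-\to e_2e_2^T$ and $N\to0$. Since $\Gamma^k=Q_++(-1)^kQ_-+N^k$ for $k\ge1$,

$$\sup_k\|\Gamma^k-(-D)^k\|_2\to0.$$

*Step 3: the truncation never acts.* Put $v_k=u_k/(h\nu^k)$. By (7) and (8),

$$v_k=\Gamma^ka_++\sum_{j<k}\Gamma^{k-1-j}\zeta_j,\qquad|\zeta_j|\le Ch^p\rho^{pj}|v_j|.$$

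The powers of $\Gamma$ are uniformly bounded. By induction so are the $v_k$, and the sum is then $O(h^p)$. Hence

$$\sup_k|v_k-(-D)^ka_+|\to0.$$

The vectors $(-D)^ka_+$ alternate between $a_+$ and $a_-$, and $s_k=-(L_kL_k^T)^{-1}Pu_k$. So, for small $b$, the hypotheses of Lemma 3 hold at every step, and the truncated run is a run of $\phi$ itself. Finally, $|v_k|\asymp1$ gives $|x_k-x^*|\asymp\nu^k$.

The last assertion follows because $P\to L_*$ as $\lambda\to0$. ∎

**Corollary 1**

Suppose a continuous one-pair update satisfies (2) on every strictly convex quadratic, with neighbourhoods and constants that may depend on the quadratic. Then there is an open dense set $\mathcal O\subset\mathcal L_+$ such that local superlinear convergence fails for every $f$ satisfying Assumption I with $L_*\in\mathcal O$.

**Proof**

Let $F_j$ be the set of $K\in\mathcal L_+$ for which (3) holds with $\alpha=j$ and $\delta=\varepsilon=1/j$. These sets cover $\mathcal L_+$, and continuity of $\phi$ makes them relatively closed. By Baire's theorem the union $\mathcal O$ of their interiors is dense. Apply Theorem 2 on each nonempty interior. ∎

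Safeguards such as skipping make an update discontinuous. The lower bound survives if the function may depend on the update. As in many quasi-Newton counterexamples (see Mascarenhas, 2013), we build the iterates first and interpolate afterwards.

**Theorem 3**

Let $\phi$ be any one-pair update with bounded deterioration of radius $\delta$ on $\mathcal K$. Let $\lambda$ be admissible for a positive definite matrix $\bar A$, with $P$ as in Definition 2. For every $\epsilon>0$ there are a uniformly convex $f$ satisfying Assumption I, with $\|\nabla^2f-\bar A\|<\epsilon$ everywhere, and a point $x_0$ within $\epsilon$ of $x^*$, such that the run from $(x_0,P)$ has $|x_k-x^*|\asymp\lambda^k$.

**Proof**

For $L$ near $P$, let $w_\pm$ be the unit vectors along $L^{-1}Pa_\pm$. Let $E(L)$ be the symmetric matrix that sends $w_\pm$ to $-w_\mp$ and vanishes on the orthogonal complement of their span. It is smooth in $L$, and $E(P)=D$. Put $A(L)=L(I+\lambda E(L))L^T$, so that $A(P)=\bar A$.

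Start from $x_0=0$, $L_0=P$ and $g_0=hPa_+$. Run (1) with the prescribed values $y_k=A(L_k)s_k$ and $g_{k+1}=g_k+y_k$. Then

$$L_k^{-1}g_{k+1}=-\lambda E(L_k)L_k^{-1}g_k.$$

So $g_k$ alternates between the rays through $Pa_+$ and $Pa_-$, and $|L_k^{-1}g_{k+1}|=\lambda|L_k^{-1}g_k|$. While $L_k$ is near $P$ and $g_k$ is small, Lemma 3 gives

$$\|L_{k+1}-L_k\|=O(|g_k|^p),\qquad|L_{k+1}^{-1}g_{k+1}|=\lambda\big(1+O(|g_k|^p)\big)|L_k^{-1}g_k|.$$

For small $h$ these conditions persist by induction. With $t_k=h\lambda^k$ we obtain

$$|P^{-1}g_k|=(1+O(h^p))|a_+|t_k,\qquad L_k-L_\infty=O(t_k^p).$$

Put $x^*=\lim x_k$ and $A=A(L_\infty)$. Then

$$d_k:=g_k-A(x_k-x^*)=-\sum_{j\ge k}(A(L_j)-A)s_j=O(t_k^{1+p}).$$

In particular, $|P^{-1}A(x_k-x^*)|=(1+O(h^p))|a_+|t_k$. So for some $c>0$ independent of $h$, the balls with centres $x_k$ and radii $ct_k$ are disjoint, and the $k$th ball is at distance at least $ct_k$ from $x^*$.

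Take a smooth function $\chi$ supported in the open unit ball and equal to $1$ near $0$. Define

$$f(x)=\tfrac12(x-x^*)^TA(x-x^*)+\sum_k\chi\Big(\frac{x-x_k}{ct_k}\Big)d_k^T(x-x_k).$$

The derivatives of order $j\le2$ of the $k$th term are $O(t_k^{2+p-j})$. Hence $f$ is $C^2$, with $\nabla^2f(x)-A=O(\min\{h,|x-x^*|\}^p)$ and $\nabla f(x_k)=g_k$. Since $A-\bar A=O(h^p)$, a small $h$ gives all the assertions. ∎

The proofs in this section remain valid if (2), (3) and Definition 2 use any other fixed inner product norm on $\mathcal L$.

## THE NEW UPDATES

We now give a one-pair update whose rate matches the lower bound in order, and a two-pair update that is superlinear. Both use the relaxation step for linear inequalities (Agmon, 1954). Write $[c]_+=\max\{c,0\}$, and let $\kappa>0$ satisfy $\kappa\ge\|N\|^2$. If $c\le0$ or $\langle N,K-L\rangle\ge c$, then expanding the square gives

$$\Big\|L+\frac{[c]_+}{\kappa}N-K\Big\|^2\le\|L-K\|^2-\frac{[c]_+^2}{\kappa}. \tag{9}$$

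**The one-pair update.** Scale $(s,y)$ so that $|s|=1$, and put $e=y-LL^Ts$ and $w=e/|e|$. Define

$$L^+=L+\frac{[\,|e|-\delta^2]_+}{4\|L\|^2}N,\qquad N=\operatorname{tril}\big((ws^T+sw^T)L\big), \tag{10}$$

with $L^+=L$ if $e=0$. This update is continuous, and it is Lipschitz in the scaled vector $y$. If $KK^Ts=y$ and $\Delta=K-L$ has $\|\Delta\|<\delta$, then

$$|e|=\langle N,\Delta\rangle+w^T\Delta\Delta^Ts\le\langle N,\Delta\rangle+\delta^2.$$

So (9) applies, and (10) has bounded deterioration with radius $\delta$ on $\mathcal L_+$.

**The two-pair update.** For any vectors $s,y$, put $r=L^Ts$ and $z=L^{-1}y$. Define

$$N_0=-2\operatorname{tril}(sr^T),\qquad c_0=r^T(r-z),$$

and, for $1\le j\le n$,

$$N_j=r_j\operatorname{tril}(se_j^T)+\frac{r_j^2}{l_{jj}}e_je_j^T,\qquad c_j=\tfrac12r_j(z_j-r_j)-|r_j|\Big(\sum_{i<j}z_i^2\Big)^{1/2}.$$

**Lemma 4**

(a) If $K\in\mathcal L$, $KK^Ts=y$ and $\|L^{-1}(K-L)\|\le1/2$, then $\langle N_j,K-L\rangle\ge c_j$ for every $j$ with $c_j>0$.

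(b) If $s\ne0$ and $y=(1+\mu)LL^Ts$ with $\mu\ne0$, then some $c_j$ is positive.

**Proof**

(a) Write $K=L(I+X)$, so that $(I+X)(I+X)^Tr=z$. Taking the inner product with $r$ gives

$$\langle N_0,K-L\rangle=-2r^TXr=c_0+|X^Tr|^2\ge c_0.$$

For $j\ge1$ put $d=1+x_{jj}\in[1/2,3/2]$. The matrix $(I+X)^{-1}$ is lower triangular, and $\|(I+X)^{-1}-I\|_2\le1$. So the $j$th component of $r+X^Tr=(I+X)^{-1}z$ reads

$$r_j+(X^Tr)_j=z_j/d+\xi,\qquad|\xi|\le\Big(\sum_{i<j}z_i^2\Big)^{1/2}.$$

It follows that

$$\langle N_j,K-L\rangle=r_j(X^Tr)_j+r_j^2x_{jj}=\frac{r_j(z_j-r_j)}d+\frac{r_j^2(d-1)^2}d+r_j\xi.$$

If $c_j>0$, then $r_j(z_j-r_j)>0$, and the right side is at least $c_j$.

(b) Here $z=(1+\mu)r$. If $\mu<0$, then $c_0>0$. If $\mu>0$, the first index $j$ with $r_j\ne0$ has $c_j=\mu r_j^2/2>0$. ∎

Thus an error along an eigenvector is always detected, however small it is. The runs of Theorem 2 escape detection by alternating between the sum and the difference of two eigenvectors. Two consecutive steps allow these eigenvectors to be separated.

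Set $L_1=L_0$. For $k\ge1$ put

$$\ell_k=|L_k^Ts_k|,\qquad\ell_k'=|L_k^Ts_{k-1}|,\qquad q_k=\ell_k/\ell_k',$$

$$(s^\pm,y^\pm)=\frac{(s_k,y_k)}{\ell_k}\pm\frac{(s_{k-1},y_{k-1})}{\ell_k'}.$$

Form $N_j^\pm$ and $c_j^\pm$ from $(L_k,s^\pm,y^\pm)$, and define

$$L_{k+1}=L_k+\frac{\min\{1,q_k\}}{2(n+1)}\sum_\pm\sum_{j=0}^n\frac{[c_j^\pm]_+}{1+\|N_j^\pm\|^2}N_j^\pm. \tag{11}$$

For $j\ge1$, the matrix $N_j^\pm$ has at most one nonzero column. So (11) costs $O(n^2)$ operations.

## THE CONVERGENCE OF THE UPDATES

**Theorem 4**

Let $f$ satisfy Assumption I, let $0<\delta\le\sqrt{m_1}/10$, and let $L_0\in\mathcal L$ satisfy $\|L_0-L_*\|\le\delta/2$. If $x_0$ is sufficiently close to $x^*$, then (1) is well defined with either (10) or (11), and

$$\|L_{k+1}-L_*\|\le\|L_k-L_*\|+C|s_k|^p,$$

with $C$ independent of $k$ and of the start. The iteration either stops at $x^*$ or converges to it. In the second case:

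(a) with (10), $\displaystyle\limsup_{k\to\infty}\frac{|x_{k+1}-x^*|}{|x_k-x^*|}\le\frac{\delta^2}{m_1-\delta^2}$;

(b) with (11), the convergence is Q-superlinear.

**Proof**

If $\|L-L_*\|<\delta$, then $L=L_*(I+Y)$ with $\|Y\|<1/10$. Hence $L\in\mathcal L_+$, and

$$\|L^{-1}(L_*-L)\|\le1/9,\qquad\|I-L_*^T(LL^T)^{-1}L_*\|_2<1/4.$$

So, near $x^*$ and while the factors stay in this ball, each step at least halves $|L_*^T(x_k-x^*)|$. It follows that $|s_k|\asymp|x_k-x^*|$ and $|y_k-As_k|\le C|s_k|^{1+p}$.

Let $\bar L_{k+1}$ be the result of updating $L_k$ with each $y_i$ replaced by $As_i$. Then

$$\|\bar L_{k+1}-L_*\|^2\le\|L_k-L_*\|^2-\pi_k,\qquad\|\bar L_{k+1}-L_k\|^2\le\pi_k. \tag{12}$$

For (10), this follows from (9), with

$$\pi_k=\frac{\big[\,|(A-L_kL_k^T)s_k|/|s_k|-\delta^2\big]_+^2}{4\|L_k\|^2}.$$

For (11), it follows from (9), Lemma 4(a) and convexity of the squared norm, with $\pi_0=0$ and

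$$\pi_k=\frac{\min\{1,q_k\}}{2(n+1)}\sum_\pm\sum_j\frac{[\bar c_j^\pm]_+^2}{1+\|N_j^\pm\|^2}.$$

Here $\bar c_j^\pm$ is formed from $(L_k,s^\pm,As^\pm)$.

In both cases,

$$\|L_{k+1}-\bar L_{k+1}\|\le C|s_k|^p. \tag{13}$$

For (10) this is the Lipschitz property. For (11), the vectors $s^\pm$ are bounded, $N_j$ does not depend on $y$, and $c_j$ is Lipschitz in $y$. So the difference is at most $C\min\{1,q_k\}(|s_k|^p+|s_{k-1}|^p)$, and (13) follows from $\min\{1,q_k\}\le\min\{1,q_k^p\}$.

Inequalities (12) and (13) give the stated bound on the factors. The steps are bounded by a geometric sequence, so for $x_0$ close to $x^*$ the total deterioration is less than $\delta/2$. By induction the factors stay in the ball and $x_k\to x^*$. Moreover,

$$\pi_k\le\|L_k-L_*\|^2-\|L_{k+1}-L_*\|^2+C|s_k|^p.$$

Summing gives $\pi_k\to0$, and hence $L_{k+1}-L_k\to0$.

(a) Since $g_{k+1}=y_k-L_kL_k^Ts_k$ and $\pi_k\to0$, we have $|g_{k+1}|\le(\delta^2+o(1))|s_k|$. Combine this with $|g_{k+1}|\ge(m_1-o(1))|x_{k+1}-x^*|$ and $|s_k|\le|x_k-x^*|+|x_{k+1}-x^*|$.

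(b) The ratios $q_k$ are bounded, and it suffices to show that $q=\limsup q_k$ is zero. Suppose $q>0$. Pass to a subsequence on which

$$q_k\to q,\qquad L_k\to L,\qquad L_k^Ts_{k-1}/\ell_k'\to v,\quad|v|=1.$$

Then also $L_{k\pm1}\to L$. Put $S=I-L^{-1}AL^{-T}$, which is symmetric. The identity $L_kL_k^Ts_k=L_{k-1}L_{k-1}^Ts_{k-1}-y_{k-1}$, used at $k$ and at $k+1$, gives

$$L^Ts_k/\ell_k'\to Sv,\qquad L^Ts_{k+1}/\ell_k'\to S^2v.$$

Thus $|Sv|=q$. Also $|S^2v|\le q^2$, because $\limsup q_{k+1}\le q$. Therefore

$$q^2=v^TS^2v\le|S^2v|\le q^2,$$

which forces $S^2v=q^2v$.

The vectors $L_k^Ts^\pm$ converge to $r^\pm=Sv/q\pm v$. These satisfy $Sr^\pm=\pm qr^\pm$, and at least one of them is nonzero. For that one, $s=L^{-T}r^\pm$ satisfies $As=(1\mp q)LL^Ts$. By Lemma 4(b), some $\bar c_j^\pm$ has a positive limit along the subsequence. This contradicts $\pi_k\to0$. ∎

**Corollary 2**

Let $f$ satisfy Assumption I and let $0<\delta\le\sqrt{m_1}/10$. Consider the continuous one-pair updates with bounded deterioration of radius $\delta$ on $\mathcal L_+$. Let $\varrho(\delta)$ be the infimum of the bounds on $\limsup|x_k-x^*|^{1/k}$ that such an update can guarantee for all $\|L_0-L_*\|\le\delta/2$ and all $x_0$ sufficiently near $x^*$. Then

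$$\frac{\delta^2}{\sqrt8\,m_2+\delta^2}\le\varrho(\delta)\le\frac{\delta^2}{m_1-\delta^2}.$$

**Proof**

The upper bound is Theorem 4(a). For the lower bound, let $0<\lambda<\delta^2/(\sqrt8\,m_2+\delta^2)$. By (6),

$$\|\tau PX_\pm\|^2\le\frac{\sqrt8\,m_2\lambda}{1-\lambda}<\delta^2,$$

so $\lambda$ is admissible. Also $\|P-L_*\|\le\sqrt{m_2}\,\lambda<\delta/2$. Apply Theorem 2. ∎

## NUMERICAL VALUES

Table 1 evaluates Corollary 2 and Theorem 4(b) for $A=I$, with outward rounding. The entries are proved bounds on the asymptotic linear rate, valid for every $n\ge2$. No experiments are reported, and no practical advantage over BFGS is claimed.

Table 1.

| $\delta$ | Lower bound, one pair | Upper bound, update (10) | Update (11) |
|---|---|---|---|
| 0.1 | 3.52E-3 | 1.02E-2 | 0 |
| 0.01 | 3.53E-5 | 1.01E-4 | 0 |

## CONCLUSION

For unit-step methods, bounded deterioration of the Cholesky factor is much more restrictive than bounded deterioration of the Hessian approximation. With one pair and a locally uniform radius, it is incompatible with the secant equation in every continuously weighted inner product norm. In the Frobenius norm, with uniform constants, it limits continuous one-pair updates to a worst-case linear rate of exact order $\delta^2$. Among continuous updates, two pairs are therefore necessary for combining it with local superlinear convergence, and (11) shows that two suffice.

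We have not determined the exact constant in the one-pair rate. The rate bound is not claimed for norms that depend on the solution, or for methods with line searches.

## REFERENCES

Agmon, S. 1954. *The relaxation method for linear inequalities*. Canad. J. Math., 6: 382-392.

Broyden, C. G., Dennis, J. E. and Moré, J. J. 1973. *On the local and superlinear convergence of quasi-Newton methods*. J. Inst. Math. Appl., 12: 223-245.

Dennis, J. E. and Marwil, E. S. 1982. *Direct secant updates of matrix factorizations*. Math. Comp., 38: 459-474.

Hart, W. E. 1990. *Quasi-Newton methods for sparse nonlinear systems*. Memorandum CSM-151, University of Essex (as cited by Mahmood).

Johnson, G. W. and Austria, N. H. 1983. *A quasi-Newton method employing direct secant updates of matrix factorizations*. SIAM J. Numer. Anal., 20: 315-325.

Mahmood, S. S. *The Cholesky update for unconstrained optimization*. Almustansiriya University.

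Martínez, J. M. 1990. *Local convergence theory of inexact Newton methods based on structured least change updates*. Math. Comp., 55: 143-167.

Mascarenhas, W. F. 2013. *The divergence of the BFGS and Gauss Newton methods*. arXiv:1309.7922.

Zhang, Y. and Tewarson, R. P. 1987. *Least-change updates to Cholesky factors subject to the nonlinear quasi-Newton condition*. IMA J. Numer. Anal., 7: 509-521.
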